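# Consistent Denoisers as Exact Generative Models for Masked Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how to train a diffusion model when each coordinate of each training sample is observed only with probability $q$. Ambient Diffusion treats this setting with an approximate sampler, and the exact method known for Gaussian noise left masked data open. For bounded data, we give a loss, computable from masked samples alone, whose minimisers reproduce the true reverse diffusion down to any prescribed noise level $t>0$. Our main result is that this guarantee is stable. If the true and the learned denoisers are Lipschitz, the sampling error is controlled by a power of the excess loss, with an exponent that does not depend on the dimension $d$. Polynomially many observations therefore suffice, although a complete sample appears only with probability $q^d$. For log-concave laws, we show that the optimal number of observations is $d^{\Theta(1/(qt))}$, up to the complexity of the model class. Without the Lipschitz assumption, $\exp(d^{\Omega(1)})$ observations can be necessary.

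## 1 Introduction

Let $X$ have an unknown law $P$ on the cube $[-1,1]^d$. We are given $n$ independent copies of the masked vector

$$
O_i=\begin{cases}X_i&\text{with probability } q,\\ \star&\text{otherwise,}\end{cases}\qquad 1\le i\le d, \tag{1}
$$

and we want to generate new, complete samples. Write $P_s=P*N(0,sI)$, with density $p_s$ and score $a_s=\nabla\log p_s$. As usual for diffusion models, the target is $P_t$ at a small noise level $t$. It can be sampled by running

$$
dY=b_s(Y)\,d\tau+dB_\tau \tag{2}
$$

with $b=a$, while the level $s$ decreases at unit speed in the time $\tau$. The difficulty is that score matching needs complete samples.

**Turning masks into Gaussian noise.** For $\sigma=1/q$, the densities of $N(x,\sigma^2)$, $|x|\le1$, have a common part of mass at least $1-q$. We draw the missing coordinates from this common part and compensate on the observed ones. The result is an exact sample of $P_{\sigma^2}$, so the scores above this level can be learned by regression.

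**Going below the noise level.** At lower levels we have no regression targets. However, the heat equation for $p_s$ implies that the residual

$$
r_s=-\partial_s b_s+\tfrac12\Delta b_s+(\nabla b_s)b_s \tag{3}
$$

vanishes for $b=a$. We penalise it along the model's own trajectories. This is an infinitesimal form of the consistency loss of Daras et al. (2023a, 2024).

**Controlling the error.** This extrapolation solves a heat equation backwards, so a small loss need not give a small error. Let $w=b-a$. The rate at which the error grows along (2) is essentially its *frequency* $\mathbb E|\nabla w|^2/\mathbb E|w|^2$. We show that the frequency cannot fall quickly as the noise decreases. An error that grows rapidly before level $t$ must then keep growing until level $t/2$, where it would violate the trivial bound given by the cube. This yields a Hölder estimate with an exponent independent of $d$.

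The argument integrates by parts under the law of the learned sampler, about whose density we know very little. A second observation removes this obstacle: the training loss itself bounds the error of that integration by parts.

**The cost of masking.** For $K$-Lipschitz denoisers, our procedure reaches total variation error $\varepsilon$ with $(d/\varepsilon)^{O((2/(q^2t))^K)}$ observations, up to the complexity of the model class. A minimum distance estimator improves the exponent to $O((3/(qt))^K)$. Log-concave laws have $K=1$, and for them we prove a matching lower bound. We also recover $P$ itself in Wasserstein distance.

These results are statistical. We assume that empirical losses are minimised globally and that (2) is simulated exactly, and we make no claim about running time.

### 1.1 Related Work

AmbientGAN (Bora et al., 2018) identifies a law from masked samples, with a sample bound exponential in $d$. Ambient Diffusion (Daras et al., 2023b) learns conditional expectations given masked inputs and uses them as a proxy for the denoiser. Tachella and Davies (2026) survey this and related methods. For additive Gaussian noise, Daras et al. (2024) obtain exact sampling at the population optimum by adding a consistency loss, and they leave linear corruptions such as masks open. The residual (3) also appears in Lai et al. (2023). We settle the case of independent masks and allow a positive excess loss. Our stability theorem applies to Gaussian noise as well.

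Earlier quantitative results have a different scope. Population recovery estimates the probabilities of individual binary strings from erased samples (Moitra and Saks, 2013; Polyanskiy et al., 2017), which recovers laws of small support. For Gaussian noise, Daras et al. (2025) analyse finite mixtures, and Lu et al. (2025) derive logarithmic rates from deconvolution theory. The analysis of expectation-maximisation by Hosseintabar et al. (2025) *assumes* an inequality that bounds the clean error by the observed error. Theorem 6.1 proves a Hölder inequality of this kind. To our knowledge, no bound polynomial in $d$ was known for masked data under a Lipschitz or log-concavity assumption.

The frequency method is classical in backward uniqueness (Agmon and Nirenberg, 1967; Poon, 1996). The closest statement we know is due to Klartag and Putterman (2023), who prove that the Rayleigh quotient of conditional expectations is monotone when a log-concave law is convolved with Gaussians. Lemma 4.3 extends this calculation to the nonlinear equation for a score error, under the law of an imperfect sampler. Lemma 3.1 is a Doeblin decomposition, and Lemma 6.3 is an instance of the channel comparison of Samorodnitsky (2016) and Polyanskiy and Wu (2017).

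### 1.2 Outline of the Work

Section 2 fixes the setting, and Section 3 defines the loss. Section 4 proves the stability of the learned scores, which Section 5 turns into a sampling guarantee. Section 6 gives the sharper upper bound and the lower bounds.

## 2 Problem Setting

### 2.1 Clean Law, Observation Mask and Denoisers

The masks in (1) are independent across coordinates and independent of $X$, and $q\in(0,1]$ is known. The law of $O$ is denoted by $P^{\rm obs}$. We fix $t\in(0,1]$ and $K\ge1$.

With $\xi\sim N(0,I)$, the denoiser of $P$ is $h^P_s(y)=\mathbb E[X\mid X+\sqrt s\,\xi=y]$. Tweedie's formulas read

$$
a_s(y)=\frac{h_s^P(y)-y}{s},\qquad \nabla h^P_s(y)=\frac1s\operatorname{Cov}(X\mid X+\sqrt s\,\xi=y).
$$

**Assumption 1.** The law $P$ is *$K$-regular*, meaning that $h_s^P$ is $K$-Lipschitz for every $s\ge t/2$.

**Remark 2.1.** This is a form of the usual Lipschitz score assumption (Chen et al., 2023). Log-concave laws are $1$-regular for every $t$, by the Brascamp–Lieb inequality. Reweighting a law by a function $f>0$ multiplies $K$ by at most $\sup f/\inf f$, and taking products preserves $K$. Laws with exponentially many modes can therefore have constant $K$. Every law on the cube is $(2d/t)$-regular.

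**Definition 2.2.** A smooth map $h:[t/2,\infty)\times\mathbb R^d\to[-1,1]^d$ is *admissible* if it is $K$-Lipschitz in $y$ and, locally uniformly in $s$, its spatial derivatives are bounded and its other derivatives grow polynomially. Its drift is $b_s(y)=(h_s(y)-y)/s$, and its residual is (3).

The denoiser of a $K$-regular law is admissible, since its derivatives are built from posterior cumulants of bounded variables.

### 2.2 Notation and Standard Facts

We write $(\nabla b)_{ij}=\partial_jb_i$ and use $|\cdot|$ for the Euclidean norm of any array. The letter $C$ denotes absolute constants, while $C_*$ may depend on $q,t,K$. Accuracies $\varepsilon$ and failure probabilities $\beta$ lie in $(0,1)$. Solutions of (2) are indexed by the level, so $Y_s$ is the state at level $s$. A dot denotes $d/d\tau=-d/ds$.

We use the following standard facts.

- **(F1) Time reversal.** If $b=a$ and $Y_T\sim P_T$, then $Y_s\sim P_s$ for $s\le T$.
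- **(F2) Girsanov's theorem.** Suppose that the drifts of two solutions of (2) differ by a bounded field $w$. The KL divergence of their path laws is that of their initial laws plus $\frac12\mathbb E\int|w_s(Y_s)|^2ds$, with the expectation under the first law.
- **(F3) De Bruijn's identity.** For laws on the cube, $\frac d{ds}\mathrm{KL}(Q_s\|P_s)=-\frac12\mathbb E_{Q_s}|\nabla\log(dQ_s/dP_s)|^2$.
- **(F4) Median of means.** From $n\ge C\log(2m/\beta)$ samples, the means of $m$ variables of variance at most $V$ are simultaneously estimated within $C\sqrt{V\log(2m/\beta)/n}$, with probability at least $1-\beta$.

## 3 The Denoiser Model and Its Loss Function

Let $\sigma=1/q$ and let $\varphi$ be the density of $N(0,\sigma^2)$. Put $\psi(y)=\varphi(|y|+1)/\mu$, where $\mu$ normalises $\psi$. Given $O$, draw the coordinates of $\widetilde X$ independently, with density

$$
\psi(y)\quad\text{if }O_i=\star,\qquad\qquad \frac{\varphi(y-O_i)-(1-q)\psi(y)}{q}\quad\text{otherwise.}
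$$

**Lemma 3.1.** *These are probability densities, and $\widetilde X\sim P_{\sigma^2}$.*

*Proof.* We have $\mu=1-\mathbb P(|\xi_1|\le q)\ge1-q$. Hence $(1-q)\psi(y)\le\varphi(|y|+1)\le\varphi(y-x)$ whenever $|x|\le1$, which gives nonnegativity. Both functions integrate to one. Given $X$, averaging over the mask shows that the $\widetilde X_i$ are independent with densities $\varphi(\cdot-X_i)$. ∎

For an admissible $h$ and a solution of (2) started at a level $T\ge1$, define the consistency penalty

$$
\mathcal C(h,Y)=\int_{t/2}^T\Big(T|r_s|^2+|\nabla b_s-\nabla b_s^\top|^2\Big)(Y_s)\,ds .
$$

Here $s\,r_s$ is the drift of $h_s(Y_s)$, so the first term asks the model's predictions to form a martingale. The second term vanishes if $h$ is parametrised as a gradient.

For training, take $T=2/q^2$ and a top level $U\ge T$. With independent $\xi\sim N(0,I)$, set

$$
\widetilde X_s=\widetilde X+\sqrt{s-\sigma^2}\,\xi,\qquad \ell_s=\Big|b_s(\widetilde X_s)+\frac{\xi}{\sqrt{s-\sigma^2}}\Big|^2 .
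$$

Run (2) from $Y_T=\widetilde X_T$. The loss of one observation is

$$
L(h)=\ell_T+\int_T^U\ell_s\,ds+\mathcal C(h,Y).
$$

It uses only $O$ and auxiliary randomness. By Lemma 3.1 and Tweedie's formula, $a_s(\widetilde X_s)$ is the conditional mean of $-\xi/\sqrt{s-\sigma^2}$ given $\widetilde X_s$. Moreover, $\mathcal C(h^P,\cdot)=0$. The excess loss $\mathcal E(h)=\mathbb EL(h)-\mathbb EL(h^P)$ is therefore

$$
\mathcal E(h)=\mathbb E_{P_T}|b_T-a_T|^2+\int_T^U\mathbb E_{P_s}|b_s-a_s|^2ds+\mathbb E\,\mathcal C(h,Y). \tag{4}
$$

## 4 Theoretical Guarantees for the Score Estimates

In this section $T\ge1$ is arbitrary. Let $Q$ be any law on the cube and let $\rho$ be the density of $Q_T$. For an admissible $h$, run (2) from $Y_T\sim Q_T$ and define

$$
H(s)=\mathbb E|b_s-a_s|^2(Y_s),\qquad \gamma=\mathbb E|b_T-\nabla\log\rho|^2(Y_T)+\mathbb E\,\mathcal C(h,Y).
$$

We also set $\eta=\sqrt{3\gamma}$ and $M=4K\sqrt d/t$.

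**Theorem 4.1.** *Let Assumption 1 hold, and let $\delta>0$ satisfy $\delta\ge H(T)+\gamma+T^2M^3\eta$. Then, for every $s\in[t,T]$,*

$$
H(s)\le 2e^8\Big(\frac{2T}{t}\Big)^{6K}M^2\Big(\frac{\delta}{M^2}\Big)^{\theta},\qquad \theta=\frac12\Big(\frac tT\Big)^K .
$$

The proof rests on two lemmas. The first shows that $b$ acts as an approximate score of the sampler's own law, and the second controls the frequency of the error. At a fixed level, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L^2$ of the law of $Y_s$. Since $Y$ has all moments, the growth conditions in Definition 2.2 make all local martingales below true martingales.

**Lemma 4.2.** *Let $F$ be a smooth vector field whose derivatives grow polynomially. Then, for $s\in[t/2,T]$,*

$$
\big|\mathbb E(\operatorname{div}F+b_s\cdot F)(Y_s)\big|\le\eta\|F\| .
$$

*Proof.* Define the vector martingale $S$ by $S_T=\nabla\log\rho(Y_T)$ and $dS=(\nabla b)^\top dB$. For a component $\phi$ of $F$ and $s'\in[s,T]$, let $u_{s'}(y)=\mathbb E[\phi(Y_s)\mid Y_{s'}=y]$. Because $b$ has bounded spatial derivatives, $u$ is smooth in $y$ with polynomially growing derivatives, and it solves $\dot u+\frac12\Delta u+b\cdot\nabla u=0$.

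Differentiating this equation shows that $\nabla u(Y)$ has drift $-(\nabla b)^\top\nabla u$. Since $du(Y)=\nabla u\cdot dB$, the product $u(Y)S$ has the opposite drift. Their sum is a martingale, so

$$
\mathbb E[\nabla\phi(Y_s)+\phi(Y_s)S_s]=\int\nabla(u_T\rho)\,dy=0 .
$$

Taking the $j$-th coordinate for $\phi=F_j$ and summing over $j$ gives $\mathbb E[\operatorname{div}F(Y_s)+F(Y_s)\cdot S_s]=0$.

By Itô's formula, $db(Y)=r\,d\tau+\nabla b\,dB$. Integrating from level $T$ to level $s$,

$$
b_s(Y_s)-S_s=(b_T-\nabla\log\rho)(Y_T)+\int r\,d\tau+\int(\nabla b-\nabla b^\top)\,dB .
$$

By Cauchy–Schwarz and Itô's isometry, the second moments of the three terms sum to at most $\gamma$. Thus $\mathbb E|b_s(Y_s)-S_s|^2\le\eta^2$, and Cauchy–Schwarz gives the claim. ∎

Let $w=b-a$. Both denoisers are $K$-Lipschitz with values in the cube, and $\nabla h^P\succeq0$. For $s\ge t/2$ and unit vectors $x$, this gives

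$$
|w|\le M,\quad|\nabla w|\le M,\quad \|\nabla a\|_{\rm op}\le\frac Ks,\quad\|\nabla b\|_{\rm op}\le M,\quad x^\top(\nabla b)x\le\frac{K-1}s . \tag{5}
$$

Define $D=\|\nabla w\|^2$, $H_\delta=H+\delta$ and the regularised frequency $N=D/H_\delta$.

**Lemma 4.3.** *If $\eta\le1$, then on $[t/2,T]$*

$$
\Big|\frac{d}{ds}\log H_\delta+N\Big|\le\frac{2K}s+\frac{\|r\|}{\sqrt\delta}, \tag{6}
$$

$$
\frac{dN}{ds}\le\frac{K-1}{s}N+f(s),\qquad f(s)=\frac{4K^2}{s^2}+\frac{4\|r\|^2+3\eta M^3}{\delta}. \tag{7}
$$

*Proof.* **Step 1: evolution equations.** Since $a$ has zero residual,

$$
\dot w+\tfrac12\Delta w+(\nabla w)b=g,\qquad g=r-(\nabla a)w,
$$

and $\|g\|\le\|r\|+(K/s)\sqrt H$. Itô's formula for $|w|^2$ and $|\nabla w|^2$ yields

$$
\dot H=D+2\langle w,g\rangle,\qquad \dot D=\|\nabla^2w\|^2+2\langle\nabla w,\nabla g\rangle-2G, \tag{8}
$$

where $G=\mathbb E\sum_i\nabla w_i^\top(\nabla b)\nabla w_i$. By (5), $G\le(K-1)D/s$ and $|G|\le M^3$. The first identity and $2\sqrt{H\delta}\le H_\delta$ prove (6).

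**Step 2: integration by parts.** Let $A=-\Delta-b\cdot\nabla$ act componentwise, and put $\lambda=\eta M$. For arrays $u,v$ of the same shape, Lemma 4.2 with $F=\sum_iu_i\nabla v_i$ gives

$$
|\langle u,Av\rangle-\langle\nabla u,\nabla v\rangle|\le\eta\,\big\||u|\,|\nabla v|\big\| .
$$

The choices $(u,v)=(w,w)$ and $(g,w)$ yield

$$
|D-\langle w,Aw\rangle|\le\lambda\sqrt H,\qquad|\langle\nabla w,\nabla g\rangle-\langle Aw,g\rangle|\le\lambda\|g\| . \tag{9}
$$

From $\partial_jAw_i=A\partial_jw_i-\partial_jb\cdot\nabla w_i$ we obtain $\langle\nabla Aw,\nabla w\rangle=\langle A\nabla w,\nabla w\rangle-G$. The choices $(Aw,w)$ and $(\nabla w,\nabla w)$ then give

$$
\|Aw\|^2+G\le\|\nabla^2w\|^2+\lambda\big(\|Aw\|+\|\nabla^2w\|\big).
$$

It follows that

$$
\|\nabla^2w\|^2\ge\|Aw\|^2+G-\lambda\big(2\|Aw\|+M^2\big). \tag{10}
$$

Indeed, this is immediate if $\|\nabla^2w\|^2\ge\|Aw\|^2+G$. Otherwise $\|\nabla^2w\|\le\|Aw\|+M^2$, which we insert in the preceding error term.

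**Step 3: the frequency.** Set $z=\|Aw+g\|+\lambda$. Combining (8)–(10) with $\|Aw\|\le\|Aw+g\|+\|g\|$, we get

$$
\begin{aligned}
\dot D&\ge\|Aw+g\|^2-2\lambda\|Aw+g\|-G-\|g\|^2-4\lambda\|g\|-\lambda M^2\\
&\ge z^2-4\lambda z-G-2\|g\|^2-4\lambda^2-\lambda M^2 .
\end{aligned}
$$

By (8), (9) and Cauchy–Schwarz, $D\dot H\le(D+\langle w,g\rangle)^2\le Hz^2$. Therefore

$$
\dot N=\frac{\dot D}{H_\delta}-\frac{D\dot H}{H_\delta^2}\ge\frac{\delta z^2}{H_\delta^2}-\frac{4\lambda z}{H_\delta}-\frac{G+2\|g\|^2+4\lambda^2+\lambda M^2}{H_\delta}.
$$

The first two terms sum to at least $-4\lambda^2/\delta$, which removes all second derivatives of $w$. Next, $G/H_\delta\le(K-1)N/s$ and $2\|g\|^2/H_\delta\le4K^2/s^2+4\|r\|^2/\delta$. Finally, $8\lambda^2+\lambda M^2\le3\eta M^3$, because $\eta\le1$ and $M\ge4$. This proves (7). ∎

*Proof of Theorem 4.1.* Since $H\le M^2$, we may assume $\delta\le M^2$, which implies $\eta\le1$. Fix $s_1\in[t,T]$ and put

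$$
s_0=2^{-1/K}s_1\ge t/2,\qquad u=\int_{s_0}^{s_1}s^{K-1}ds=\frac{s_0^K}K,\qquad v=\int_{s_1}^Ts^{K-1}ds .
$$

By (7), whenever $s_0\le x\le s_1\le y\le T$,

$$
y^{1-K}N(y)\le x^{1-K}N(x)+J,\qquad J=\int_{s_0}^Ts^{1-K}f(s)\,ds .
$$

Multiplying by $(xy)^{K-1}$ and integrating over $x$ and $y$ gives

$$
u\int_{s_1}^TN\,ds\le v\int_{s_0}^{s_1}N\,ds+uvJ . \tag{11}
$$

The choice of $\delta$ ensures $T\int\|r\|^2ds\le\delta$ and $T^2M^3\eta\le\delta$. Hence

$$
uJ\le\frac1K\int_{s_0}^Tsf(s)\,ds\le4K\log(2T/t)+7 .
$$

For the same reason, the right side of (6) has integral at most $2K\log(2T/t)+1$. Using (6) on both sides of (11) and dividing by $u+v$, we find

$$
\log H_\delta(s_1)\le\theta_1\log H_\delta(T)+(1-\theta_1)\log H_\delta(s_0)+6K\log(2T/t)+8,
$$

where $\theta_1=u/(u+v)=s_0^K/(T^K-s_0^K)\ge\theta$. The bounds $H_\delta(T)\le2\delta$ and $H_\delta(s_0)\le2M^2$ finish the proof. ∎

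## 5 The Generative Procedure

We return to $T=2/q^2$. To generate a sample, start (2) from $N(0,UI)$ at level $U$ and stop at level $t$. Denote the resulting law by $\widehat P^h$.

**Theorem 5.1.** *Under Assumption 1, every admissible $h$ satisfies*

$$
\mathrm{TV}(\widehat P^h,P_t)\le\frac12\sqrt{\frac dU}+d\Big(\frac4{q^2t}\Big)^{CK}\mathcal E(h)^{(q^2t/2)^K/8}.
$$

*The first term is absent if the sampler is started from $P_U$.*

*Proof.* Write $\mathcal E=\mathcal E(h)$, which we may assume to be at most one. By convexity, $\mathrm{KL}(P_U\|N(0,UI))\le d/(2U)$. By (F1), (F2), (4) and Pinsker's inequality, the sampler's law at level $T$ is within $\frac12\sqrt{d/U+\mathcal E}$ of $P_T$ in total variation. At this cost we may replace it by $P_T$.

Apply Theorem 4.1 with $Q=P$. By (4), both $H(T)$ and $\gamma$ are at most $\mathcal E$. We can therefore take $\delta=4T^2M^3\sqrt{\mathcal E}$, or let $\delta\downarrow0$ if $\mathcal E=0$. Using (F2) with the learned process as the first law, and $\theta\le\frac12$, gives

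$$
\mathrm{KL}(\operatorname{Law}(Y_t)\|P_t)\le\frac12\int_t^TH\,ds\le e^8T(2T/t)^{6K}M^2(4T^2M)^{1/2}\mathcal E^{\theta/2}.
$$

Pinsker's inequality and the values of $T$ and $M$ give the claim. ∎

**Corollary 5.2 (Exact sampling).** *Let $P$ be any law on the cube and take $K=2d/t$. For every admissible minimiser of $\mathbb EL$, the sampler maps $P_U$ exactly to $P_t$.*

*Proof.* The denoiser $h^P$ is admissible by Remark 2.1, so every minimiser has $\mathcal E=0$. ∎

The initialisation error vanishes as $U\to\infty$, and $W_2(P_t,P)\le\sqrt{td}$. Thus no regularity is needed at the population level. For finite samples, the size of $K$ matters.

**Corollary 5.3 (Polynomial sample size).** *Let Assumption 1 hold. Let $\mathcal H$ be a finite family of admissible maps satisfying $|\partial_sh|+|\Delta h|\le\Gamma(1+|y|)$ for $s\in[t/2,T]$, where $\Gamma\ge1$. Take $U=T+d/\varepsilon^2$, and let $\hat h\in\mathcal H$ minimise the median-of-means estimate of $\mathbb EL(h)$ from $n\ge C\log(2|\mathcal H|/\beta)$ observations. With probability at least $1-\beta$,*

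$$
\mathcal E(\hat h)\le\min_{h\in\mathcal H}\mathcal E(h)+C_*\Gamma^2dU\sqrt{\frac{\log(2|\mathcal H|/\beta)}n}.
$$

*In particular, if $h^P\in\mathcal H$, then $\mathrm{TV}(\widehat P^{\hat h},P_t)\le\varepsilon$ on this event as soon as*

$$
n\ge C_*\Gamma^4\,(d/\varepsilon)^{C(2/(q^2t))^K}\log(2|\mathcal H|/\beta).
$$

*Proof.* Along (2), $d(Y/s)=s^{-2}h\,d\tau+s^{-1}dB$. As $|h|\le\sqrt d$, it follows that $\mathbb E|Y_s|^4\le C(dT)^2$ on $[t/2,T]$. Since

$$
s\,r=-\partial_sh+\tfrac12\Delta h+(\nabla h)b,
$$

the penalty $\mathcal C(h,Y)$ has $L^2$ norm at most $C_*\Gamma^2d$. Each $\ell_s$ with $s\ge T$ has $L^2$ norm at most $Cd$. Hence $L(h)$ has $L^2$ norm at most $C_*\Gamma^2dU$, and (F4) gives the first claim. The second follows from Theorem 5.1. ∎

The true denoiser satisfies the derivative bound with $\Gamma=Cd^{3/2}/t^2$, because $s^2\Delta h^P$ is a contracted third posterior moment and $2s^2\partial_sh^P$ is the posterior covariance of $X$ and $|X-y|^2$. For networks with finite-precision weights, $\log|\mathcal H|$ is at most the number of bits.

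## 6 The Optimal Number of Observations

### 6.1 Upper Bounds

If the model is the denoiser of an actual law, Theorem 4.1 can be applied with $\gamma=0$. The error per coordinate then has no dependence on $d$. The next result applies to any method that fits the masked data with a regular law.

**Theorem 6.1.** *If $P$ and $Q$ are $K$-regular laws on the cube, then*

$$
\frac{\mathrm{KL}(Q_t\|P_t)+W_2^2(Q_t,P_t)}d\le\Big(\frac6{qt}\Big)^{CK}\,\mathrm{TV}(P^{\rm obs},Q^{\rm obs})^{(qt/3)^K/8}.
$$

**Corollary 6.2.** *In each case below, some estimator $\widehat Q$ attains the stated accuracy from $n$ masked observations, with probability at least $1-\beta$.*

*(a) If $P$ lies in a given finite family $\mathcal Q$ of $K$-regular laws on the cube, then $\mathrm{TV}(\widehat Q_t,P_t)\le\varepsilon$ for*

$$
n\ge C_*(d/\varepsilon)^{C(3/(qt))^K}\log(2|\mathcal Q|/\beta).
$$

*(b) If the laws in $\mathcal Q$ are moreover log-concave, then $W_2(\widehat Q,P)\le\varepsilon\sqrt d$ for*

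$$
n\ge\big(2/(q\varepsilon)\big)^{C/(q\varepsilon^2)}\log(2|\mathcal Q|/\beta).
$$

*(c) If $P$ is only known to be $\alpha$-strongly log-concave on the cube, then $W_2(\widehat Q,P)\le\varepsilon\sqrt d$ for $n\ge(2d)^{C(q,\varepsilon,\alpha)}\log(2/\beta)$.*

Part (c) needs no model class. For the proofs, we first compare masks with Gaussian noise of variance $1/q$, in place of the $1/q^2$ of Lemma 3.1. We then remove that noise.

**Lemma 6.3.** *For laws on the cube, $\mathrm{TV}(P_{1/q},Q_{1/q})^2\le2\,\mathrm{TV}(P^{\rm obs},Q^{\rm obs})$.*

*Proof.* Let a uniform bit $J$ decide whether $X$ is drawn from $P$ or from $Q$. Fix a coordinate and put $V_\lambda=\sqrt\lambda X_i+\xi_i$. The I-MMSE identity (Guo et al., 2005) states that $\frac d{d\lambda}I(X_i;V_\lambda)=\frac12\mathbb E\operatorname{Var}(X_i\mid V_\lambda)$. Applying it with and without conditioning on $J$ gives

$$
I(J;V_q)=\frac12\int_0^q\mathbb E\big(\mathbb E[X_i\mid V_\lambda,J]-\mathbb E[X_i\mid V_\lambda]\big)^2d\lambda .
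$$

By Pinsker's inequality and $|X_i|\le1$, the integrand is at most $2I(J;X_i\mid V_\lambda)\le2I(J;X_i)$. Hence $I(J;V_q)\le qI(J;X_i)=I(J;O_i)$.

The same argument holds conditionally on masked or noisy observations of the other coordinates. Replacing coordinates one at a time and using the chain rule yields $I(J;\sqrt qX+\xi)\le I(J;O)$. Finally, the information that a sample carries about $J$ lies between $\mathrm{TV}^2/2$ and $\mathrm{TV}$ of its two conditional laws. ∎

**Lemma 6.4.** *Let $P,Q$ be $K$-regular laws on the cube and let $v\ge1$. If $W_2^2(P_v,Q_v)\le\kappa vd$, then*

$$
\mathrm{KL}(Q_t\|P_t)+W_2^2(Q_t,P_t)\le d\,(6v/t)^{CK}\kappa^{(t/(3v))^K/2}.
$$

*Proof.* Convexity of KL along a coupling gives $\mathrm{KL}(\mu_s\|\nu_s)\le W_2^2(\mu,\nu)/(2s)$ for any laws $\mu,\nu$. The left side of the claim is thus at most $6d/t$, and we may assume $0<\kappa\le1$. The same inequality gives $\mathrm{KL}(Q_{2v}\|P_{2v})\le\kappa d/2$.

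Take $h=h^Q$. By (F1), $H(s)$ is the expectation in (F3), whatever the starting level. Therefore some $T\in[2v,3v]$ has $H(T)\le\kappa d$. Theorem 4.1, with $\gamma=0$ and $\delta=\kappa d$, yields

$$
H(s)\le2e^8(6v/t)^{6K}M^2\kappa^{(t/(3v))^K/2},\qquad t\le s\le T .
$$

Integrating (F3) over $[t,T]$ proves the bound on KL.

For $W_2$, couple the reverse diffusions $Y$ of $Q$ and $Y'$ of $P$ optimally at level $T$, and drive them by the same Brownian motion. Since $\nabla a_s\preceq(K-1)I/s$, the distance $|Y-Y'|$ grows at rate at most $(K-1)|Y-Y'|/s+|w(Y)|$. Grönwall's and Minkowski's inequalities give

$$
W_2(Q_t,P_t)\le(T/t)^{K-1}\Big(\sqrt{\kappa vd}+\int_t^T\sqrt{H}\,ds\Big),
$$

which completes the proof. ∎

*Proof of Theorem 6.1.* Let $v=1/q$ and $\zeta=\mathrm{TV}(P^{\rm obs},Q^{\rm obs})$. Both $P_v$ and $Q_v$ have fourth moment at most $C(vd)^2$. A maximal coupling, Cauchy–Schwarz and Lemma 6.3 give $W_2^2(P_v,Q_v)\le Cvd\,\zeta^{1/4}$. Now apply Lemma 6.4. ∎

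*Proof of Corollary 6.2.* For a finite family containing the true law, the minimum distance estimator of Yatracos (1985) has total variation error at most $C\sqrt{\log(2|\mathcal Q|/\beta)/n}$ with probability at least $1-\beta$. Apply it to the masked laws. Theorem 6.1 and Pinsker's inequality give (a). For (b), take $K=1$ and $t=\varepsilon^2/16$, and use

$$
W_2(\widehat Q,P)\le2\sqrt{td}+W_2(\widehat Q_t,P_t). \tag{12}
$$

For (c), we first build a net. By Caffarelli's (2000) contraction theorem, each law in the class is the image of $N(0,I)$ under an $\alpha^{-1/2}$-Lipschitz map $F$. Fix $\iota\in(0,1)$ and $m=\lceil1/(\alpha\iota^2)\rceil$. Truncating the Hermite expansion of $F$ at degree $m$ causes a squared $L^2$ error of at most $\mathbb E|\nabla F|^2/m\le\iota^2d$. The truncations lie in a ball of radius $\sqrt d$ in a space of dimension at most $d(d+1)^m$. Hence the class contains a $4\iota\sqrt d$-net $\mathcal Q$ for $W_2$, with $\log|\mathcal Q|\le d(d+1)^m\log(3/\iota)$.

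Lemma 3.1 supplies samples of $P_v$ for $v=1/q^2$. For each pair $Q,Q'\in\mathcal Q$, choose a $1$-Lipschitz function attaining $W_1(Q_v,Q'_v)$ in the dual formula. Its variance under $P_v$ is at most $2vd$. By (F4), $Cv\iota^{-2}\log(2|\mathcal Q|/\beta)$ samples estimate all these means within $\iota\sqrt d$.

Choose $\widehat Q\in\mathcal Q$ so that the means under $\widehat Q_v$ have the smallest maximal discrepancy from these estimates. The net point closest to $P$ has discrepancy at most $5\iota\sqrt d$, so $W_1(\widehat Q_v,P_v)\le14\iota\sqrt d$. Interpolating with fourth moments gives $W_2^2(\widehat Q_v,P_v)\le C\iota^{2/3}vd$. By Lemma 6.4 and (12), a value of $\iota$ depending only on $q$ and $\varepsilon$ suffices. ∎

### 6.2 Lower Bounds

We say that an estimator *succeeds* on a pair $\{P,Q\}$ if, under each of the two laws, it outputs with probability at least $2/3$ a law within total variation $1/10$ of the corresponding target, $P_t$ or $Q_t$. With complete data, a constant number of samples suffices for every pair.

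**Theorem 6.5.** *Let $q\le1/2$ and $t\le1/4$.*

*(a) For all $d\ge d_0(q,t)$, there are two log-concave laws on the cube for which success requires $n\ge d^{\,1/(500qt)-1}$.*

*(b) For every integer $R\ge1$ and $K=6R/t$, there are a dimension $d\ge R$ and two $K$-regular laws on the cube for which success requires*

$$
n\ge\tfrac13\exp\big(e^{K/24}/4\big)\ge\tfrac13\exp\big(d^{1/3}/4\big).
$$

Part (a) and Corollary 6.2(a) show that the optimal exponent of $d$ for log-concave laws is $\Theta(1/(qt))$ when $qt\le10^{-3}$. Part (b) shows that Assumption 1 cannot be dropped and that the dependence on $K$ must be doubly exponential. We do not determine the precise exponent for $K>1$.

*Proof.* If $\mathrm{TV}(P_t,Q_t)\ge1/4$, a successful estimator distinguishes the two laws, which forces $n\,\mathrm{TV}(P^{\rm obs},Q^{\rm obs})\ge1/3$. In both constructions, $X$ consists of latent variables $Z_j$, each repeated $R$ times and padded with zeros if needed. At level $t$, the average $\bar Y_j$ of the copies of $Z_j$ equals $Z_j$ plus independent $N(0,t/R)$ noise.

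(a) Set

$$
R=\Big\lfloor\frac1{2q}\Big\rfloor,\qquad m=\Big\lfloor\frac{\log d}{32\pi^2qt}\Big\rfloor,\qquad c=\frac1{16m},
$$

and use $k=\lfloor d/(mR)\rfloor$ independent blocks of $m$ latent variables. Let $\nu$ have density $\cos^2(\pi z/2)$ on $[-1,1]$. It satisfies $\int e^{2\pi iz}d\nu=\int e^{4\pi iz}d\nu=0$. Under $Q$, each block has law $\nu^{\otimes m}$. Under $P$, each block has density $1+c\cos(2\pi\sum_jz_j)$ with respect to $\nu^{\otimes m}$.

The log-density of $\nu^{\otimes m}$ has Hessian at most $-(\pi^2/2)I$. The perturbation adds at most $2c\cdot4\pi^2m\,I=(\pi^2/2)I$. Both block laws are therefore log-concave, and so are $P$ and $Q$.

Integrating out any one latent variable removes the perturbation of its block. Each latent variable is seen with probability at most $Rq\le1/2$. Hence

$$
\mathrm{TV}(P^{\rm obs},Q^{\rm obs})\le k2^{-m}\le2d^{\,1-(\log2)/(32\pi^2qt)} .
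$$

At level $t$, the block statistic $\cos(2\pi\sum_j\bar Y_j)$ has mean zero under $Q$. Since $R\ge1/(4q)$, its mean under $P$ is

$$
\tfrac c2e^{-2\pi^2mt/R}\ge\tfrac c2d^{-1/4}.
$$

As $kc^2d^{-1/2}\to\infty$, averaging over the blocks and applying Chebyshev's inequality gives $\mathrm{TV}(P_t,Q_t)\to1$. The claim follows from $(\log2)/(32\pi^2)>1/500$.

(b) Set $m=\lfloor e^{R/(2t)}/2\rfloor\ge e^{R/(2t)}/4$ and $d=mR$. Under $P$ and $Q$, let $Z\in\{-1,1\}^m$ have densities $1\pm\frac12\prod_jZ_j$ with respect to the uniform law. Every Gaussian posterior of $Z$ has density at most $3$ with respect to a product law, so its covariance is at most $3I$. The posterior covariance of $X$ is thus at most $3RI$, and both laws are $(6R/t)$-regular.

The signs of the $\bar Y_j$ differ from the $Z_j$ independently, each with probability $p\le\frac12e^{-R/(2t)}$. Their product has means $\pm\frac12(1-2p)^m$, and $(1-2p)^m\ge1/2$. Hence $\mathrm{TV}(P_t,Q_t)\ge1/4$.

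The masked laws agree unless every latent variable is seen. Each is missed with probability at least $2^{-R}\ge e^{-R/(4t)}$, so

$$
\mathrm{TV}(P^{\rm obs},Q^{\rm obs})\le\exp\big(-me^{-R/(4t)}\big)\le\exp\big(-e^{K/24}/4\big).
$$

Finally, $d\le Re^{R/(2t)}\le e^{3R/(4t)}=e^{K/8}$. ∎

**Remark 6.6.** A positive level $t$ is necessary for polynomial total variation bounds under Assumption 1. The densities $1\pm\frac12\prod_i\operatorname{sign}(x_i)$ with respect to the uniform law on the cube are $3$-regular for every $t$, and their total variation distance is $1/2$. Their masked laws differ by at most $q^d$.

## References

- S. Agmon and L. Nirenberg (1967). Lower bounds and uniqueness theorems for solutions of differential equations in a Hilbert space. *Comm. Pure Appl. Math.*
- A. Bora, E. Price and A. Dimakis (2018). AmbientGAN: Generative models from lossy measurements. *ICLR.*
- L. Caffarelli (2000). Monotonicity properties of optimal transportation and the FKG and related inequalities. *Comm. Math. Phys.*
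- S. Chen, S. Chewi, J. Li, Y. Li, A. Salim and A. Zhang (2023). Sampling is as easy as learning the score. *ICLR.*
- G. Daras, Y. Dagan, A. Dimakis and C. Daskalakis (2023a). Consistent diffusion models: Mitigating sampling drift by learning to be consistent. *NeurIPS.*
- G. Daras, K. Shah, Y. Dagan, A. Gollakota, A. Dimakis and A. Klivans (2023b). Ambient Diffusion: Learning clean distributions from corrupted data. *NeurIPS.*
- G. Daras, A. Dimakis and C. Daskalakis (2024). Consistent diffusion meets Tweedie: Training exact ambient diffusion models with noisy data. *ICML.*
- G. Daras, Y. Cherapanamjeri and C. Daskalakis (2025). How much is a noisy image worth? Data scaling laws for Ambient Diffusion. *ICLR.*
- D. Guo, S. Shamai and S. Verdú (2005). Mutual information and minimum mean-square error in Gaussian channels. *IEEE Trans. Inf. Theory.*
- D. Hosseintabar, F. Chen, G. Daras, A. Torralba and C. Daskalakis (2025). DiffEM: Learning from corrupted data with diffusion models via expectation maximization. Preprint.
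- B. Klartag and E. Putterman (2023). Spectral monotonicity under Gaussian convolution. *Ann. Fac. Sci. Toulouse Math.*
- C.-H. Lai, Y. Takida, N. Murata, T. Uesaka, Y. Mitsufuji and S. Ermon (2023). FP-Diffusion: Improving score-based diffusion models by enforcing the underlying score Fokker–Planck equation. *ICML.*
- H. Lu, Q. Wu and Y. Yu (2025). Stochastic forward-backward deconvolution: Training diffusion models with finite noisy datasets. *ICML.*
- A. Moitra and M. Saks (2013). A polynomial time algorithm for lossy population recovery. *FOCS.*
- Y. Polyanskiy, A. T. Suresh and Y. Wu (2017). Sample complexity of population recovery. *COLT.*
- Y. Polyanskiy and Y. Wu (2017). Strong data-processing inequalities for channels and Bayesian networks. In *Convexity and Concentration.* Springer.
- C.-C. Poon (1996). Unique continuation for parabolic equations. *Comm. Partial Differential Equations.*
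- A. Samorodnitsky (2016). On the entropy of a noisy function. *IEEE Trans. Inf. Theory.*
- J. Tachella and M. Davies (2026). Self-supervised learning from noisy and incomplete data. arXiv:2601.03244.
- Y. Yatracos (1985). Rates of convergence of minimum distance estimators and Kolmogorov's entropy. *Ann. Statist.*
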